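\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\linspan}{span}

\title{A Short Proof of the Robust Identification\\ of Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Fornasier, Vyb\'\i ral and Daubechies states that a sum of ridge functions
$f(x)=\sum_{i=1}^m g_i(\langle a_i,x\rangle)$ on $\R^d$ with linearly independent weights can be recovered,
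up to an error of order $\epsilon$, from a few random finite differences of step size $\epsilon$.
We give a short proof for the same algorithm, with the same number of samples and bounds of the same form for the error and the probability.
The main task is to locate the local maximizers of the spectral norm in a space of matrices.
Each of them is the normalized projection of a rank-one matrix, and the required error bound then follows by testing
with two explicit vectors. No perturbation theory of eigenvalues or singular vectors is needed beyond Weyl's inequality.
Apart from basic calculus and linear algebra, we use only the matrix Chernoff inequality.
\end{abstract}

{\bf AMS subject classification (MSC 2020):} 65D15, 68T07, 15A69, 60B20

\section{Introduction and main results}

\subsection{Introduction}

A neural network with one hidden layer and unknown activation functions is a sum of ridge functions
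\begin{equation}\label{eq:f}
f(x)=\sum_{i=1}^m g_i(\langle a_i,x\rangle).
\end{equation}
Fornasier, Vyb\'\i ral and Daubechies \cite[Theorem 1.1]{FVD} proved that linearly independent weights $a_i\in\R^d$
can be stably identified from polynomially many values of $f$, and that $f$ can then be approximated uniformly on the unit ball $B_1^d$.
Their algorithm approximates the span of the Hessians of $f$ and finds the weights by maximizing the spectral norm locally in that space.

Most of their proof is spent on these local maximizers. It computes the first and second variation of the largest eigenvalue,
shows that this eigenvalue is simple and that the maximizer is almost semidefinite, and obtains by a bootstrap argument
the spectral gap needed for Wedin's theorem. We replace all of this by Theorem \ref{thm:peak}, whose proof takes about a page,
and we shorten the remaining steps to a paragraph or two each. No result of \cite{FVD} is used.

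We write $\|\cdot\|$ for the Euclidean norm of vectors and the spectral norm of matrices and operators,
$\sigma_m$ for the $m$th largest singular value, and $x\otimes y=xy^T$.
Spaces of matrices carry the Frobenius inner product and norm $\|\cdot\|_F$, and $P_V$ is the orthogonal projection onto $V$.
As in \cite{FVD}, the distance of linearly independent vectors from orthonormality is
\[
\Sc(z_1,\dots,z_m)=\min\Bigl(\sum_{i=1}^m\|z_i-w_i\|^2\Bigr)^{1/2},
\]
where the minimum runs over the orthonormal bases $w_1,\dots,w_m$ of their span.

\subsection{Ridge functions and rank-one matrices}

The use of derivatives to expose the weights goes back at least to Li \cite{Li} and to Buhmann and Pinkus \cite{BP}.
The recovery of their span from random gradients, analyzed with the matrix Chernoff inequality, comes from \cite{FSV}.
The Hessians of $f$ lie in the span of the matrices $a_i\otimes a_i$, so it remains to find these matrices given a perturbation $\M$ of that span.
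One could diagonalize two elements of $\M$ simultaneously, as in \cite{LRA}. That is a different algorithm,
whose stability depends on the gaps between generalized eigenvalues.

The work closest to ours concerns the maximization of the quartic $\|P_\M(u\otimes u)\|_F^2$ over unit vectors.
This function is implicit in \cite{FKR} and is the objective of the subspace power method of Kileel and Pereira \cite{KP}.
It was adopted for networks in \cite{FFKR}, in part because it is easier to analyze than the spectral norm.
Kileel, Klock and Pereira \cite[Theorem 7]{KKP} describe its local maximizers for more general systems than we need,
but with an error of the order of the square root of the perturbation, which would give $\sqrt\epsilon$ in place of $\epsilon$.
Local perturbation bounds for a partially symmetric variant are derived from estimates of the Riemannian Hessian in \cite{WB}.

Our proof passes through the same quartic, and \eqref{eq:second} below is the second order condition of \cite[Proposition 3]{KKP}.
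Testing such a condition on two coordinates is a classical argument for sums of fourth powers in independent component analysis \cite{FJK,AGMS}.
Our treatment of whitening follows \cite{AGMS,FVD}.
We have not seen elsewhere the resulting bound of Theorem \ref{thm:peak}: the error in a weight $z$ is at most $\dist(z\otimes z,\M)$.

\subsection{Outline of the approach}\label{sec:alg}

Let $a_1,\dots,a_m\in\R^d$ be linearly independent. As in \cite{FVD}, their scale is fixed by $\|a_i\|=1$.
Let $A$ be the matrix with these columns and $V$ their span.
Let the $g_i$ be three times continuously differentiable near $[-1,1]$, and fix $0<r\le1$ and $L$ such that
$|g_i'|,|g_i''|,|g_i'''|\le L$ on $[-1-r,1+r]$. Then \eqref{eq:f} defines $f$ on the convex neighborhood
$\Omega=\{x:\max_i|\langle a_i,x\rangle|\le1+r\}$ of $B_1^d$.

A \emph{best fit} to a family of vectors is an $m$-dimensional subspace that minimizes the sum of the squared distances to them.
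It is computed by a singular value decomposition. Given $N\ge1$ and $\epsilon>0$, the algorithm of \cite{FVD} has the following stages.

\begin{itemize}
\item[1.] ({\bf Active subspace}) Draw $N$ independent uniform points $x\in\mathbb S^{d-1}$.
Let $\tilde V$ be a best fit to the vectors $\epsilon^{-1}\bigl(f(x+\epsilon e_j)-f(x)\bigr)_{j=1}^d$.

\item[2.] ({\bf Dimensionality reduction}) Let the columns of $\tilde Q\in\R^{d\times m}$ be an orthonormal basis of $\tilde V$,
and put $\tilde f(y)=f(\tilde Qy)$.

\item[3.] ({\bf Principal Hessian subspace}) Draw $N$ further independent uniform points $y\in\mathbb S^{m-1}$.
Let $\widetilde\A$ be a best fit, within the symmetric matrices, to the matrices
\[
\Delta(y)=\epsilon^{-2}\bigl(\tilde f(y+\epsilon e_j+\epsilon e_k)-\tilde f(y+\epsilon e_j)-\tilde f(y+\epsilon e_k)+\tilde f(y)\bigr)_{j,k=1}^m.
\]

\item[4.] ({\bf Whitening}) Let $G$ maximize the smallest eigenvalue over the Frobenius unit ball of $\widetilde\A$.
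Choose $W$ with $WGW^T=I$ and put $\M=W\widetilde\A W^T$. This is the effect on Hessians of the substitution $y\mapsto W^Ty$,
and it requires no new samples.

\item[5.] ({\bf Weights}) Consider the program
\begin{equation}\label{eq:prog}
\text{maximize }\|M\|\quad\text{subject to}\quad M\in\M,\ \|M\|_F\le1.
\end{equation}
Call a unit vector $u$ a \emph{peak vector} if $Mu=\pm\|M\|u$ for some local maximizer $M$.
To discard repetitions, select any maximal family $u^{(1)},u^{(2)},\dots$ of peak vectors whose pairwise inner products
have modulus at most $1/2$. Put $\hat a_j=\tilde QW^{-1}u^{(j)}/\|W^{-1}u^{(j)}\|$.

\item[6.] ({\bf Activation functions}) Let $(\hat b_j)$ be the basis of $\tilde V$ dual to $(\hat a_j)$, and put
\[
\hat g_j(t)=f(t\hat b_j)-\tfrac{m-1}{m}f(0)\quad(|t|\le1),\qquad \hat f(x)=\sum_{j=1}^m\hat g_j(\langle\hat a_j,x\rangle).
\]
\end{itemize}

Stages 1, 3, 5 and 6 are Algorithms 2.1, 4.1, 6.1 and 7.1 of \cite{FVD}, and Stage 4 is taken from Section 8 there.
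If a stage cannot be carried out, or if Stage 5 does not produce a basis of $\tilde V$, we return $\hat a_j=e_j$ and the constant $\hat f=f(0)$.

\subsection{Main result of the paper}

The hypotheses concern the second moments
\[
J[f]=\mathbb E\,\nabla f(x)\otimes\nabla f(x),\qquad
H_2[f]=\mathbb E\,\operatorname{vec}\nabla^2f(x')\otimes\operatorname{vec}\nabla^2f(x'),
\]
where $x$ is uniform on $\mathbb S^{d-1}$, $x'$ is uniform on the unit sphere of $V\cong\R^m$, and $\operatorname{vec}$ lists the entries of a matrix.
The symbols $\lesssim$ and $\gtrsim$ hide a factor bounded by a universal polynomial in $m$, $L$, $1/r$ and $1/\alpha$, with $\alpha$ as below.
In particular this factor does not depend on $d$, $N$ or $\epsilon$.

\begin{thm}\label{thm:main}
Suppose that $\sigma_m(J[f])\ge\alpha$ and $\sigma_m(H_2[f])\ge\alpha$ for some $\alpha>0$, and let $\epsilon>0$.
Stages 1--5 use at most $N[(d+1)+(m+1)(m+2)/2]$ values of $f$. With probability at least
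\begin{equation}\label{eq:prob}
1-m\exp\Bigl(-\frac{N\alpha}{16L^2m^2}\Bigr)
\end{equation}
we have, up to the order and the signs of the $\hat a_i$,
\begin{equation}\label{eq:main}
\Bigl(\sum_{i=1}^m\|\hat a_i-a_i\|^2\Bigr)^{1/2}\lesssim\epsilon\qquad\text{and}\qquad\|f-\hat f\|_{L_\infty(B_1^d)}\lesssim\epsilon.
\end{equation}
If $\Sc(a_1,\dots,a_m)\le1/(50m)$, the same holds without whitening, that is, with $W=I$.
\end{thm}

This is \cite[Theorem 1.1]{FVD} with $m_{\mathcal X}=N$ and $C=\alpha/(8L^2)$.
As there, the sample count refers to the identification of the weights, and no running time is asserted for \eqref{eq:prog}.
Remark \ref{rem:ball} gives a version of Stage 6 that needs only finitely many values of $f$, all taken within distance $\epsilon$ of $B_1^d$.

The sample count can be read off from Stages 1 and 3. Both errors in \eqref{eq:main} are always $\lesssim1$, because $|f-f(0)|\le2mL$ on $\Omega$.
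We may therefore assume that $\epsilon$ is smaller than the reciprocal of any fixed polynomial in $m,L,1/r,1/\alpha$.

We write $X\approx Y$ for $\|X-Y\|\lesssim\epsilon$. The matrices and operators that we compare have rank at most $m$,
so the Frobenius norm gives the same relation. It is preserved under multiplication by factors of norm $\lesssim1$
and under normalization of vectors of length $\gtrsim1$. As $\epsilon$ is small, it also transfers lower bounds $\gtrsim1$
on eigenvalues and singular values from $X$ to $Y$.

\section{Active subspace and principal Hessian subspace}

We begin with three observations. If $U,\tilde U$ are subspaces of dimension $m$ and $w_1,\dots,w_m$ is an orthonormal basis of $U$, then
\begin{equation}\label{eq:proj}
\|P_U-P_{\tilde U}\|_F^2=2\tr\bigl((I-P_{\tilde U})P_U\bigr)=2\sum_{i=1}^m\dist(w_i,\tilde U)^2.
\end{equation}
Next, replacing the singular values of a matrix $B$ with $m$ columns by $1$ shows that
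\begin{equation}\label{eq:polar}
B^TB\approx I\quad\Longrightarrow\quad B\approx O,\ \text{ where $O^TO=I$ and $O$ has the same range as $B$.}
\end{equation}
Finally, for unit vectors $v\in V$ the Cauchy--Schwarz inequality gives $\alpha\le v^TJ[f]v\le mL^2\|A^Tv\|^2$. Hence
\begin{equation}\label{eq:cond}
\sigma_m(A)\gtrsim1.
\end{equation}

Stages 1 and 3 are both covered by the following standard least squares comparison.

\begin{lem}\label{lem:fit}
Let $U$ be an $m$-dimensional subspace of a Euclidean space. Let $\xi_1,\dots,\xi_N$ be independent copies of a random vector
$\xi\in U$ with $\|\xi\|\le R$ and $\sigma_m(\mathbb E\,\xi\otimes\xi)\ge\alpha$.
Let $\tilde U$ be a best fit to vectors $\tilde\xi_k$ with $\|\tilde\xi_k-\xi_k\|\le\delta$.
Then $\|P_U-P_{\tilde U}\|_F\le4\delta/\sqrt\alpha$ with probability at least $1-m\exp(-N\alpha/(8R^2))$.
\end{lem}

\begin{proof}
By Theorem \ref{thm:chernoff}, applied in $U$, we have $\sum_k\xi_k\otimes\xi_k\succcurlyeq\frac{N\alpha}2P_U$ with the stated probability.
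Since $\tilde U$ fits at least as well as $U$, we have $\sum_k\dist(\tilde\xi_k,\tilde U)^2\le N\delta^2$.
The triangle inequality and \eqref{eq:proj} give
\[
4N\delta^2\ge\sum_k\dist(\xi_k,\tilde U)^2=\tr\Bigl((I-P_{\tilde U})\sum_k\xi_k\otimes\xi_k\Bigr)\ge\frac{N\alpha}4\|P_U-P_{\tilde U}\|_F^2.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:spaces}
With probability at least \eqref{eq:prob} there is a matrix $Q\approx\tilde Q$, whose columns are an orthonormal basis of $V$, such that
\[
P_{\widetilde\A}\approx P_\A,\qquad\text{where}\quad\A=\linspan\{c_1\otimes c_1,\dots,c_m\otimes c_m\},\quad c_i=Q^Ta_i.
\]
\end{prop}

\begin{proof}
The gradients of $f$ lie in $V$ and have norm at most $mL$. The $j$th difference quotient in Stage 1 differs from $\partial_jf(x)$
by at most $\epsilon L\sum_i\langle a_i,e_j\rangle^2$, and these bounds add up to $\epsilon Lm$.
Lemma \ref{lem:fit} gives $P_V\approx P_{\tilde V}$. Thus $P_V\tilde Q\approx\tilde Q$, and \eqref{eq:polar} with $B=P_V\tilde Q$ provides $Q$.

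Now condition on Stages 1 and 2, so that $Q$ is fixed. The matrices
\[
\xi=Q^T\nabla^2f(Qy)Q=\sum_{i=1}^mg_i''(\langle c_i,y\rangle)\,c_i\otimes c_i
\]
lie in $\A$ and have Frobenius norm at most $mL$. Their second moment has the same nonzero eigenvalues as $H_2[f]$,
since $Qy$ is uniform on the unit sphere of $V$ and $\nabla^2f(Qy)=Q\xi Q^T$.
The second and third derivatives of $f$ along unit vectors are bounded by $mL$, so
$\Delta(y)\approx\tilde Q^T\nabla^2f(\tilde Qy)\tilde Q\approx\xi$. Lemma \ref{lem:fit} gives $P_{\widetilde\A}\approx P_\A$.

Each use of the lemma fails with probability at most $mq^2$, where $q=\exp(-N\alpha/(16L^2m^2))$.
If $m\ge2$, we may assume $mq<1$, and then $2mq^2\le mq$. If $m=1$, then $\widetilde\A=\A$ and the second use is not needed.
\end{proof}

From now on we work on the event of Proposition \ref{prop:spaces}. The $c_i$ are unit vectors with $Qc_i=a_i$.

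\section{Identification of weights}

The next theorem is deterministic and is the main part of the proof.

\begin{thm}\label{thm:peak}
Let $\M$ be an $m$-dimensional space of symmetric $m\times m$ matrices, let $z_1,\dots,z_m$ be a basis of $\R^m$ consisting of unit vectors,
and put $\eta_j=\dist(z_j\otimes z_j,\M)$. Suppose that
\[
\Sc(z_1,\dots,z_m)+\Bigl(\sum_{j=1}^m\eta_j^2\Bigr)^{1/2}\le\frac1{40m}.
\]
Then every family of peak vectors selected as in Stage 5 has $m$ members, and in a suitable order
\[
\dist(z_j,\R u^{(j)})\le\eta_j,\qquad j=1,\dots,m.
\]
\end{thm}

\begin{proof}
The case $m=1$ is trivial, so let $m\ge2$. Choose coordinates in which $e_1,\dots,e_m$ is an orthonormal basis closest to $z_1,\dots,z_m$.
Write $P=P_\M$, and let $P_0$ be the projection onto the diagonal matrices.
Since $\|z_j\otimes z_j-e_j\otimes e_j\|_F\le\sqrt2\,\|z_j-e_j\|$, formula \eqref{eq:proj} gives
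\[
\|P-P_0\|\le\nu:=\frac1{20m}\le\frac1{40}.
\]

\emph{Step 1. Optimality conditions.}
Let $u$ be a peak vector of a local maximizer $M$. By homogeneity $\|M\|_F=1$, so $\lambda:=\|M\|\ge m^{-1/2}$.
Changing the sign of $M$ if necessary, we have $Mu=\lambda u$.
The linear functional $X\mapsto u^TXu=\langle X,P(u\otimes u)\rangle$ on $\M$ is at most $\|X\|$, with equality at $M$.
So $M$ maximizes it on the Frobenius unit ball locally, and therefore globally. This means that
\begin{equation}\label{eq:first}
P(u\otimes u)=\lambda M.
\end{equation}
For $x$ near $u$ the matrix $X=P(x\otimes x)/\|P(x\otimes x)\|_F$ is thus near $M$, and so
\[
\|P(x\otimes x)\|_F^2=(x^TXx)^2\le\lambda^2\|x\|^4.
\]
Take $x=u+tv$ with $v\perp u$. Then $x\otimes x=u\otimes u+tT+t^2v\otimes v$, where $T=u\otimes v+v\otimes u$ satisfies $\|T\|_F^2=2\|v\|^2$ and,
by \eqref{eq:first},
\begin{equation}\label{eq:orth}
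\langle u\otimes u,T\rangle=0,\qquad\langle P(u\otimes u),T\rangle=2\lambda\,v^TMu=0.
\end{equation}
Comparing the coefficients of $t^2$, we obtain
\begin{equation}\label{eq:second}
\langle PT,T\rangle+2\langle P(u\otimes u),v\otimes v\rangle\le2\lambda^2\|v\|^2.
\end{equation}

\emph{Step 2. The vector $u$ is close to a coordinate axis.}
Number the coordinates so that $|u_1|\ge|u_2|\ge\dots\ge|u_m|$. Choose a unit vector $v\perp u$ in the span of $e_1$ and $e_2$.
Replacing $P$ by $P_0$ in \eqref{eq:second} gives
\[
6u_2^2\le6\sum_iu_i^2v_i^2\le2\lambda^2+4\nu\le3\lambda^2.
\]
Hence $\lambda^2-u_i^2\ge\lambda^2/2$ for all $i\ge2$.
On the other hand, the vectors $P(u\otimes u)u=\lambda^2u$ and $P_0(u\otimes u)u=(u_i^3)_i$ are at distance at most $\nu$. Therefore
\begin{equation}\label{eq:axis}
s:=\Bigl(\sum_{i\ge2}u_i^2\Bigr)^{1/2}\le\frac{2\nu}{\lambda^2}\le2m\nu=\frac1{10}.
\end{equation}

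\emph{Step 3. The error bound.}
Now define $v\perp u$ by $z_1=\beta u+v$, and form $T$ from this $v$.
Since $\|e_1-u_1u\|=s$, we have $\|v\|\le\|z_1-e_1\|+s\le1/5$, and so $|\beta|\ge9/10$.
Also $|v_1|=|\langle v,e_1-u_1u\rangle|\le s\|v\|$, which gives $\langle P_0T,T\rangle=4\sum_iu_i^2v_i^2\le8s^2\|v\|^2$.
Thus $Y=T-PT$ satisfies
\[
\|Y\|_F^2=\|T\|_F^2-\langle PT,T\rangle\ge(2-8s^2-2\nu)\|v\|^2\ge\tfrac{16}9\|v\|^2.
\]
Take the inner product of $Y$ with
\[
z_1\otimes z_1=\beta^2\,u\otimes u+\beta T+v\otimes v.
\]
The matrix $Y$ is orthogonal to $\M$ and, by \eqref{eq:orth}, to $u\otimes u$. So $|\beta|\,\|Y\|_F^2\le(\eta_1+\|v\|^2)\|Y\|_F$, and
\[
\tfrac65\|v\|\le|\beta|\,\|Y\|_F\le\eta_1+\tfrac15\|v\|.
\]
We conclude that $\dist(z_1,\R u)=\|v\|\le\eta_1$.

\emph{Step 4. Every axis occurs.}
Fix $j$, and let $M$ maximize the spectral norm on the compact set $\{X\in\M:\|X\|_F\le1,\ X_{jj}\ge3/4\}$.
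This set contains $P(e_j\otimes e_j)$, whose $(j,j)$ entry is at least $1-\nu$. So $\|M\|\ge1-\nu$.
If $M_{jj}=3/4$, then no diagonal entry of $M$ exceeds $3/4$ in modulus, and $\|M\|\le\|P_0M\|+\nu=3/4+\nu$, a contradiction.
Hence $M_{jj}>3/4$, and $M$ is a local maximizer of \eqref{eq:prog}.
By \eqref{eq:first}, a peak vector $u$ of $M$ has $u_j^2\ge\|M\|M_{jj}-\nu>1/2$, so the axis close to $u$ is the $j$th one.

By \eqref{eq:axis}, the inner product of two peak vectors exceeds $1/2$ in modulus exactly when they are close to the same axis.
A maximal family thus contains one peak vector for each axis, and Step 3 applies to each of them.
\end{proof}

Suppose that $\Sc(a_1,\dots,a_m)\le1/(50m)$ and $W=I$. Theorem \ref{thm:peak} applies to $z_j=c_j$,
because $\Sc(c_1,\dots,c_m)=\Sc(a_1,\dots,a_m)$ and $\eta_j\lesssim\epsilon$. It gives $u^{(j)}\approx\pm c_j$, and multiplication by $\tilde Q\approx Q$ yields
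\begin{equation}\label{eq:weights}
\hat a_j\approx\pm a_j,\qquad j=1,\dots,m.
\end{equation}
This is the first estimate in \eqref{eq:main}. For general weights we prove \eqref{eq:weights} in Section \ref{sec:white}.

\begin{rem}
The corresponding error bound in \cite[Theorem 6.5]{FVD} contains a multiple of $\Sc$.
In Theorem \ref{thm:peak} this quantity enters only the hypothesis, so the error tends to zero with $\epsilon$ also when no whitening is done.
\end{rem}

\section{Recovering the activation functions}

\begin{prop}\label{prop:act}
If \eqref{eq:weights} holds, then Stage 6 can be carried out and $\|f-\hat f\|_{L_\infty(B_1^d)}\lesssim\epsilon$.
\end{prop}

\begin{proof}
Replacing $a_j$ and $g_j(t)$ by $-a_j$ and $g_j(-t)$ where necessary, we have $\hat a_j\approx a_j$.
By \eqref{eq:cond}, the $\hat a_j$ are linearly independent and $\|\hat b_j\|\lesssim1$.
Hence $\langle a_i,\hat b_j\rangle\approx\langle\hat a_i,\hat b_j\rangle=\delta_{ij}$. For $|t|\le1$ it follows that $t\hat b_j\in\Omega$ and
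\[
f(t\hat b_j)=\sum_{i=1}^mg_i(t\langle a_i,\hat b_j\rangle)\approx g_j(t)+f(0)-g_j(0).
\]
Put $t=\langle\hat a_j,x\rangle$ and sum over $j$. This gives $\hat f(x)\approx\sum_jg_j(\langle\hat a_j,x\rangle)\approx f(x)$, uniformly in $x\in B_1^d$.
\end{proof}

\begin{rem}\label{rem:ball}
The points $t\hat b_j$ lie in $\Omega$ but need not be close to $B_1^d$. If $f$ may be evaluated only near the ball, put $\tau_j=\epsilon/\|\hat b_j\|$ and use
\[
\hat g_j(t)=\frac{f(0)}m+\int_0^t\frac{f(s\hat a_j+\tau_j\hat b_j)-f(s\hat a_j)}{\tau_j}\,ds,
\]
with the integrand truncated to $[-L,L]$. The difference quotient is
$\approx\sum_ig_i'(s\langle a_i,\hat a_j\rangle)\langle a_i,\hat b_j\rangle\approx g_j'(s)$.
So $\hat g_j(t)\approx g_j(t)-g_j(0)+f(0)/m$, and again $\hat f\approx f$ uniformly on $B_1^d$.
The same holds if $s$ is rounded towards zero to a multiple of $\epsilon$ in the integrand, and then $O(m/\epsilon)$ values of $f$ suffice.
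\end{rem}

\section{Whitening}\label{sec:white}

\begin{prop}\label{prop:white}
For arbitrary linearly independent weights, Stages 4 and 5 can be carried out, and their output satisfies \eqref{eq:weights} in a suitable order.
\end{prop}

\begin{proof}
Let $C=Q^TA$ be the matrix with columns $c_j$. The matrix $CC^T/m\in\A$ has Frobenius norm at most $1$ and, by \eqref{eq:cond}, smallest eigenvalue $\gtrsim1$.
Its projection onto $\widetilde\A$ is $\approx CC^T/m$ and competes in Stage 4. So the smallest eigenvalue of $G$ is $\gtrsim1$.
Hence $W$ exists, with $\|W\|\lesssim1$ and $\|W^{-1}\|\le1$.

Write $P_\A G=CDC^T$ with $D$ diagonal. This matrix is $\approx G$, so it is positive definite, and so is $D$.
The square matrix $B=WCD^{1/2}$ satisfies $BB^T\approx WGW^T=I$. By \eqref{eq:polar}, applied to $B^T$, we have $B\approx O$ for an orthogonal matrix $O$.
The normalized columns of $B$ are $z_j=Wc_j/\|Wc_j\|$, and therefore $\Sc(z_1,\dots,z_m)\lesssim\epsilon$. Since $\|Wc_j\|\ge1$, we also have
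\[
z_j\otimes z_j\approx\|Wc_j\|^{-2}\,WP_{\widetilde\A}(c_j\otimes c_j)W^T\in\M.
\]
Theorem \ref{thm:peak} now gives $u^{(j)}\approx\pm z_j$. Thus $W^{-1}u^{(j)}\approx\pm c_j/\|Wc_j\|$, which is a vector of length $\gtrsim1$.
Normalizing and multiplying by $\tilde Q\approx Q$, we obtain \eqref{eq:weights}.
\end{proof}

On the event of Proposition \ref{prop:spaces} we have now proved \eqref{eq:weights} in both cases of Theorem \ref{thm:main}.
Together with Proposition \ref{prop:act}, this gives \eqref{eq:main} and completes the proof of the theorem.

\section{Appendix}

Lemma \ref{lem:fit} uses the following case of \cite[Corollary 5.2 and Remark 5.3]{Tr}, which serves the same purpose in \cite{FSV,FVD}.

\begin{thm}[Matrix Chernoff inequality]\label{thm:chernoff}
Suppose that the random positive semidefinite $m\times m$ matrices $X_1,\dots,X_N$ are independent, that $\|X_k\|\le R^2$ almost surely,
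and that $\sum_k\mathbb EX_k\succcurlyeq\mu I$ with $\mu>0$.
Then $\sum_kX_k\succcurlyeq\frac\mu2I$ with probability at least $1-m\exp(-\mu/(8R^2))$.
\end{thm}

\end{document}
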